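\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Sharp Sample Size Threshold for Generalized S-estimators with Randomly Missing Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized S-estimators of location and scatter minimize a robust scale computed from an incomplete table. They form the second step of the two-step procedures for cellwise and casewise outliers. With complete data and the usual tuning they need $n>2p$ cases. We show that when a fraction $\eps<1/2$ of the cells is missing at random positions and $p\to\infty$, this requirement becomes $n>2\eps(1-\eps)p^2$, and that the constant is sharp. Below the threshold, for any data with a joint density and with probability tending to one, the scale has infimum zero and the estimator does not exist. Above it the infimum is positive. For well-conditioned normal data missing completely at random, and a suitable initial matrix, the minimal Rocke scale jumps from zero to its correct value at the threshold. Its near-minimizers then recover the shape matrix, apart from $o(p)$ eigenvalues. In this model a polynomial bound on the condition number gives the same recovery once $n/(p\log p)\to\infty$. Finally, for clean and independent normal variables, the univariate filter alone creates a threshold of order $p^{4/3}$. The results assume $p\le n\le p^{O(1)}$ and concern global minimization.
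\end{abstract}

\section{Introduction}

This paper asks how many cases a generalized S-estimator of multivariate location and scatter needs when some cells of the data table are missing, either from the start or because an outlier filter has deleted them.

\citet{danilov} extended the S-estimators of \citet{davies} to incomplete data. Their generalized S-estimator (GSE) minimizes an M-scale of normalized partial Mahalanobis distances, and they proved its consistency for fixed dimension $p$. \citet{agostinelli} made it the second step of a procedure for cellwise and casewise outliers, UF-GSE, whose first step deletes the cells flagged by a univariate filter (UF). \citet{leung} adapted this procedure to higher dimensions, using stronger filters and the loss of \citet{rocke}, which gives the generalized Rocke S-estimator (GRE). They end with the problem of flat tables. The estimators do not exist for $n\le 2p$, experiments suggest that $n\ge5p$ is enough, and in between the outcome depends on how many cells are filtered.

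We show that no multiple of $p$ is enough, and we find the sample size that is. Take the usual tuning $b=1/2$, let $p\to\infty$ with $p\le n\le p^{O(1)}$, and let cells be missing independently with a fixed probability $0<\eps<1/2$. Our main findings, which hold with probability tending to one, are these:
\begin{itemize}
\item For any data with a joint density, the infimum of the scale is zero if $n$ is below $2\eps(1-\eps)p^2$ by a fixed factor, and positive if $n$ is above it by a fixed factor. In the first case GSE and GRE do not exist.
\item Suppose that the data are normal, well conditioned and independent of the pattern, and that the initial matrix is suitably normalized. Above the same threshold, the minimal GRE scale tends to its correct value, and every near-minimizer recovers the shape matrix apart from $o(p)$ eigenvalues. If the condition number of the fit is bounded by a power of $p$, this holds for GSE and GRE once $n/(p\log p)\to\infty$.
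\item If the missing cells are instead produced by UF from a clean table of independent normal variables, there is a sharp threshold of order $p^{4/3}$. In particular, UF-GSE does not exist for such data when $n=10p$ and $p$ is large.
\end{itemize}

\citet{challenges} showed that one adversarially replaced cell per row can move a table into a hyperplane and so make many scatter estimators singular. Here there is no adversary and the positions are random. Nor would it be enough to complete the table inside a hyperplane. A generalized S-estimator judges each row on its observed coordinates, so a row with $p_i$ observed cells must be completed inside an affine subspace of dimension $p_i-1$.

This links our problem to low-rank matrix completion. \citet{kiraly} and \citet{pimentel} study when an incomplete matrix of low rank is determined by its entries. The latter authors observe that a vector with $d+1$ observed entries puts one constraint on a $d$-dimensional subspace, and they compare the number of constraints with the number of parameters. Our threshold agrees with this count. However, our tables are not of low rank, and a parameter count does not produce \emph{real} solutions. \citet{bernstein} show that real completions of the generic rank can fail to exist on open sets of data. The main work below is to construct real solutions, for almost every table, nearly up to the count. A second argument shows that approximate fits obey the same count, although a scatter matrix has more parameters than a subspace.

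Section \ref{sec:fit} recalls the estimators and counts the rows that can be fitted exactly. Section \ref{sec:threshold} gives the threshold, the behavior above it, and the restricted estimator. Section \ref{sec:filter} treats the two-step procedure, and Section \ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Generalized S-estimators and Exact Fits}\label{sec:fit}

\subsection{The Estimators}

Let the table have rows $x_1,\dots,x_n\in\R^p$. Write $O_i$ and $M_i$ for the observed and missing columns of row $i$, with $p_i=|O_i|\ge2$ and $k_i=|M_i|$. The sets $M_i$ form the \emph{pattern}. A set of columns used as a subscript denotes a subvector or a principal submatrix, and $|\Sigma|$ is the determinant of $\Sigma$. For $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, put
\[
D_i(\theta)=(x_i-\mu)_{O_i}^t(\Sigma_{O_i})^{-1}(x_i-\mu)_{O_i},
\qquad D_i^*(\theta)=|\Sigma_{O_i}|^{1/p_i}D_i(\theta).
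\]
Fix $b\in(0,1)$, a loss $\rho$ and a positive definite initial matrix $\Omega$, which may depend on the data. Define $c_m$ by $E\rho(\chi^2_m/c_m)=b$. The generalized M-scale is
\begin{equation}\label{eq:scale}
s(\theta)=\inf\left\{s>0:\ \sum_{i=1}^n c_{p_i}\,\rho\!\left(\frac{D_i^*(\theta)}{s\,c_{p_i}|\Omega_{O_i}|^{1/p_i}}\right)\le b\sum_{i=1}^n c_{p_i}\right\}.
\end{equation}
A generalized S-estimator is a minimizer of $s(\theta)$. The scale ignores scalar multiples of $\Sigma$, and the equation that fixes this multiple plays no role here. We write $s^*=\inf_\theta s(\theta)$ and say that the scale \emph{collapses} if $s^*=0$.

All limits are taken as $p\to\infty$ with $p\le n\le p^{O(1)}$, and ``w.h.p.'' means with probability tending to one. The loss may depend on $p$, subject to the following condition.
\begin{itemize}
\item[(R)] $\rho:[0,\infty)\to[0,1]$ is nondecreasing, $\rho(0+)=0$, and $\rho(t)=1$ for $t\ge C_\rho$, a constant. For every $\gamma\in(0,1)$,
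\[
\limsup_p\rho(1-\gamma)<b<\liminf_p\rho(1+\gamma).
\]
\end{itemize}
We call $\rho$ \emph{step-like} if these two limits are $0$ and $1$. The Rocke loss of GRE is step-like, because it rises from $0$ to $1$ on an interval that shrinks to the point $1$. Rescaling the argument of $\rho$ does not change (\ref{eq:scale}), and after rescaling, the bisquare loss of GSE also satisfies (R).

\subsection{Patterns of Missing Cells}

To cover filtered data we let the columns have different rates of missingness.
\begin{itemize}
\item[(P)] Independently for each $j$, the missing cells of column $j$ form a uniformly random set of $n\eps_j$ rows. With $\eps=p^{-1}\sum_j\eps_j$ and $k=\eps p$:
\begin{itemize}
\item[(P1)] $\limsup\eps<1$ and $k/(\log p)^3\to\infty$;
\item[(P2)] $\sum_j(\eps_j-\eps)^2=o(k/\log p)$;
\item[(P3)] for every $\delta>0$ there is $\beta>0$ such that, for large $p$, at most $\delta p$ columns have $\eps_j<\beta\eps$.
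\end{itemize}
\end{itemize}

\begin{remark}\label{rem:random}
The results extend to random $\eps_j$ that satisfy (P1)--(P3) in probability, by conditioning on them and passing to subsequences. This covers cells that are missing independently with a common probability $\eps$ satisfying (P1).
\end{remark}

\subsection{The Number of Exactly Fitted Rows}

We say that a set $I$ of rows is \emph{exactly fitted} if $\inf_\theta\max_{i\in I}D^*_i(\theta)=0$. Let $K$ be the largest size of such a set. For complete data in general position, $K=p$. The next theorem shows that $K$ is far larger for incomplete data. ``Almost every table'' refers to Lebesgue measure on the observed values.

\begin{theorem}\label{thm:fit}
(a) For every pattern and almost every table,
\[
K\le\bar K:=(\max_ip_i)(1+\max_ik_i).
\]
(b) Assume (P) and fix $\delta>0$. Then w.h.p.\ the pattern is such that, for almost every table,
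\[
(1-\delta)(1-\eps)\min(n,\eps p^2)\le K\le(1+\delta)\,\eps(1-\eps)p^2.
\]
\end{theorem}

Thus $K\sim\eps(1-\eps)p^2$ when $n\ge\eps p^2$.

The lower bound requires solving a large system of polynomial equations over the reals. We describe the fitted subspaces by their normal vectors, and start from a degenerate choice in which most of these vectors are sparse. To first order, a row then involves only those sparse vectors that vanish on its missing cells. Assigning each row to the last such vector makes the system triangular, with linear blocks. The supports are chosen so that every vector receives its share of the rows. The idea of finding real solutions by linearizing at a degenerate point is known from pole placement in control theory \citep{wang,rosenthal}.

\section{The Sample Size Threshold}\label{sec:threshold}

\subsection{Collapse of the Scale}

The scale collapses when rows of total weight more than $1-b$ can be fitted exactly. This leads to the critical sample size
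\[
n_0=\frac{\eps(1-\eps)\,p^2}{1-b}.
\]

\begin{theorem}\label{thm:threshold}
Assume (R) and (P). Let the complete table have a joint density, with any dependence between the values and the pattern, and let $\Omega$ be arbitrary.
\begin{itemize}
\item[(a)] If $\limsup n/n_0<1$ and $\limsup\eps<b$, then w.h.p.\ $s^*=0$ and $s(\theta)$ has no minimizer. Moreover, there is then a minimizing sequence along which the ratio of any two consecutive eigenvalues of $\Sigma$ diverges.
\item[(b)] If $\liminf n/n_0>1$, then w.h.p.\ $s^*>0$.
\end{itemize}
\end{theorem}

As a rough guide, $b=1/2$ and $\eps=0.05$ give $n_0=0.095p^2$. This exceeds $10p$ when $p>105$, whereas the simulations of \citet{leung} stop at $p=50$.

\subsection{Behavior Above the Threshold}

A positive infimum could still be very small, and its near-minimizers could be useless. We rule this out under the following model.
\begin{itemize}
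\item[(N)] The rows are independent $N_p(\mu_0,\Sigma_0)$, and the eigenvalues of $\Sigma_0$ lie in a fixed interval $[1/C_0,C_0]$. Cells are missing with a fixed probability $\eps\in(0,1)$, independently of each other and of the values. The ratios $(|\Omega_{O_i}|/|\Sigma_{0,O_i}|)^{1/p_i}$ tend to one in probability, uniformly in $i$.
\end{itemize}

\begin{remark}
The condition on $\Omega$ does not require a consistent initial estimator. By the bounded differences inequality, it holds for a scalar multiple of any nonrandom matrix with bounded condition number, such as the identity. The multiple does not affect the minimizers.
\end{remark}

Under (N), the scale at the true parameter tends to one. We call $\hat\theta=(\hat\mu,\hat\Sigma)$ a \emph{near-minimizer} if $s(\hat\theta)\le s^*+o_P(1)$. We call it \emph{consistent in the bulk} if there are scalars $\hat\kappa>0$ such that, for every $\delta>0$, all but $o_P(p)$ eigenvalues of $\hat\kappa\Sigma_0^{-1}\hat\Sigma$ lie in $[1-\delta,1+\delta]$.

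\begin{theorem}\label{thm:above}
Assume (R), (N) and $\liminf n/n_0>1$. Then $s^*\ge1/C_\rho-o_P(1)$. If in addition $\rho$ is step-like, or $n/p^2\to\infty$, then $s^*\to1$ in probability and every near-minimizer is consistent in the bulk.
\end{theorem}

For GRE under (N) with $\eps<b$, Theorems \ref{thm:threshold} and \ref{thm:above} describe both sides of the threshold. As $n/n_0$ crosses one, the limit of $s^*$ jumps from $0$ to $1$, and at the same point all near-minimizers become consistent in the bulk.

\subsection{A Restricted Estimator}

The quadratic sample size is caused entirely by extremely ill-conditioned fits. Eigenvalue restrictions are a familiar remedy for degenerate criteria \citep{hathaway,cellmcd}, and a very weak one suffices here.

\begin{theorem}\label{thm:restricted}
Assume (R) and (N), fix $A>0$, and minimize $s(\theta)$ only over those $\Sigma$ with condition number at most $p^A$. If $n/(p\log p)\to\infty$, then the restricted infimum tends to one in probability, and every restricted near-minimizer is consistent in the bulk.
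\end{theorem}

\section{Two-Step Estimation}\label{sec:filter}

The filter UF of \citet{agostinelli} is based on \citet{gervini}. Each column is standardized by its median and normalized MAD. Let $F_n^+$ be the empirical distribution function of the absolute standardized values, $F^+$ the distribution function of $|N(0,1)|$, and $\eta$ the $0.95$-quantile of $F^+$. The filter deletes the $\lfloor n\hat\eps\rfloor$ most extreme cells of the column, with ties broken at random, where
\[
\hat\eps=\sup_{t\ge\eta}\{F^+(t)-F_n^+(t)\}^+.
\]
Let $\eps_0$ be the same quantity computed from the distribution of the column. For normal data $\eps_0=0$, which is the consistency property of the filter. Even so, the filter deletes enough cells to change the order of the required sample size.

\begin{theorem}\label{thm:filter}
Assume (R). Let the cells of a complete table be independent, with a common distribution $F_0$ that is a fixed finite mixture of normal distributions. Apply UF, and compute $s^*$ from the filtered table with any $\Omega$. Define $n_1$ as follows.
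\begin{itemize}
\item[(a)] If $0<\eps_0<b$, let $n_1=\eps_0(1-\eps_0)p^2/(1-b)$.
\item[(b)] If $F_0$ is normal and $n=O(p^{4/3})$, let $n_1=\{\omega p^2/(1-b)\}^{2/3}$, where $\omega\in(0,\infty)$ is the absolute constant defined in (\ref{eq:omega}).
\end{itemize}
In both cases, w.h.p., the scale collapses and the two-step estimator does not exist if $\limsup n/n_1<1$, while $s^*>0$ if $\liminf n/n_1>1$.
\end{theorem}

By equivariance, each column may have its own location and scale. Part (a) applies to independent normal variables whose cells are replaced at random by normally distributed outliers.

\section{Conclusions}\label{sec:conclusions}

In high dimension, an incomplete table is much easier to fit exactly than a complete one. With a fraction $\eps$ of randomly missing cells and enough rows, the number of exactly fitted rows grows from $p$ to about $\eps(1-\eps)p^2$. This number sets the sample size that generalized S-estimators need.

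Our results concern the global minimization that defines the estimators, and they do not contradict the good performance reported for the iterative algorithms. They show that below the threshold these algorithms cannot be computing a global minimizer. A theory for that range has to describe a local solution or a restricted criterion, as Theorem \ref{thm:restricted} does.

Some questions remain open. Collapse is proved only for $\eps<b$. For the bisquare loss, we prove consistency only when $n/p^2\to\infty$ or the condition number is restricted. Consistency in the bulk says nothing about the location or the extreme eigenvalues, and we do not show that a positive infimum is attained. Finally, Theorem \ref{thm:filter} does not cover correlated variables or the bivariate filters of \citet{leung}.

\appendix
\section{Proofs of Theorems}

We write $q=1-\eps$. The letters $c,C$ denote positive constants that may change from line to line and may depend on $\delta$ and on the constants in the assumptions. Inequalities are asserted for large $p$. We identify $\R^M$ with the vectors in $\R^p$ supported on $M$.

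Under (P), $k_i$ and $|M_i\cap M_{i'}|$ are sums of independent Bernoulli variables, with means $k$ and $\sum_j\eps_j^2+O(k/n)$. By Bernstein's inequality, (P1) and (P2), w.h.p.\ and uniformly in $i\ne i'$,
\begin{equation}\label{eq:regular}
k_i=k+o(k/\log p),\qquad |M_i\cap M_{i'}|=\eps k+o(k/\log p).
\end{equation}
In particular $p_i\sim qp$, $|O_i\cap O_{i'}|\sim q^2p$ and $\bar K\sim\eps qp^2$. By (R) and the law of large numbers $c_{p_i}\sim p_i$, so the weights in (\ref{eq:scale}) are asymptotically equal.

\subsection{Proof of Theorem \ref{thm:fit}(a)}

A \emph{chain} is a sequence of affine subspaces $L_0\subset\dots\subset L_p=\R^p$ with $\dim L_d=d$. Let $H_i$ be the projection of $L_{p_i-1}$ on $\R^{O_i}$. The chain \emph{catches} row $i$ if $x_{i,O_i}\in H_i$, that is, if the row has a completion in $L_{p_i-1}$.

A chain is \emph{standard} if each $L_d$ projects bijectively on the first $d$ coordinates. Put $m=\min_ip_i-1$. In a standard chain, $L_m$ is the graph of an affine map and has $(m+1)(p-m)$ parameters. Each later $L_d$ adds one direction $(0,\dots,0,1,*,\dots,*)$, which has $p-d$ parameters. So the subspaces $L_{p_i-1}$ are described by at most $(\max_ip_i)(p-m)=\bar K$ real parameters. They have a base point and direction vectors that are affine functions of these parameters.

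\begin{lemma}\label{lem:chain}
(i) If a chain catches all rows of $I$, then $I$ is exactly fitted, along a sequence in which all ratios of consecutive eigenvalues of $\Sigma$ diverge.

(ii) For every $\theta$ there is a standard chain such that every $H_i$ is a hyperplane of $\R^{O_i}$ and
\[
\operatorname{dist}(x_{i,O_i},H_i)^2\le4n^2p\,D_i(\theta)\,\lambda_{\min}(\Sigma_{O_i})\le4n^2p\,D_i^*(\theta).
\]
\end{lemma}

\begin{proof}
(i) Write $L_d=\mu+\operatorname{span}(e_1,\dots,e_d)$ with orthonormal $e_d$. For $0<t<1$ let $\lambda_d=t^{(2p)^d}$ and $\Sigma=\sum_d\lambda_de_de_d^t$. The partial distance $D_i$ is the minimum of the full distance over all completions of the row. Hence $D_i=O(1/\lambda_{p_i-1})$ as $t\to0$, for $i\in I$. By interlacing, $|\Sigma_{O_i}|\le\lambda_1\cdots\lambda_{p_i}\le\lambda_{p_i}$, so $|\Sigma_{O_i}|^{1/p_i}\le\lambda_{p_i-1}^2$. Therefore $D_i^*\to0$.

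(ii) Take $L_d=\mu+\operatorname{span}(Z_1,\dots,Z_d)$ with independent $Z_d\sim N(0,\Sigma)$. Almost surely the chain is standard, and $H_i$ is a hyperplane with normal $(\Sigma_{O_i})^{-1/2}\nu_i$, where $\nu_i$ is uniform on the unit sphere. If $e$ is a unit eigenvector for $\lambda_{\min}(\Sigma_{O_i})$, then
\[
\operatorname{dist}(x_{i,O_i},H_i)^2\le \frac{D_i}{\|(\Sigma_{O_i})^{-1/2}\nu_i\|^2}\le\frac{D_i\,\lambda_{\min}(\Sigma_{O_i})}{(\nu_i\cdot e)^2}.
\]
Since $P(|\nu_i\cdot e|\le u)\le u\sqrt p$, all $n$ inner products exceed $1/(2n\sqrt p)$ in modulus with probability at least $1/2$.
\end{proof}

Now let $|I|>\bar K$. The subtables $(x_{i,O_i})_{i\in I}$ caught by a standard chain form the image of a polynomial map in at most $\bar K+\sum_I(p_i-1)<\sum_Ip_i$ variables. They therefore lie in the zero set of a nonzero polynomial, which is closed and has measure zero. By Lemma \ref{lem:chain}(ii), an exactly fitted subtable is a limit of such subtables, so it lies in the same set. There are finitely many sets $I$, and part (a) follows. \qed

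\subsection{Proof of Theorem \ref{thm:fit}(b)}

The upper bound follows from part (a) and (\ref{eq:regular}). The lower bound needs three lemmas, the first of which is deterministic. Given $a_1,\dots,a_r\in\R^p$, define
\[
S_i=\{l:\ a_l\text{ vanishes on }M_i\},\qquad
U_i=\{g\in\R^{M_i}:\ a_l\cdot g=0\text{ for all }l\},
\]
and put $\tau_i=\max S_i$ when $S_i\neq\emptyset$.

\begin{lemma}\label{lem:algebra}
Let $a_1,\dots,a_r$ be linearly independent. Let $I$ be a set of rows such that, for each $i\in I$, we have $k_i\ge r$ and $S_i\ne\emptyset$, and the restrictions to $M_i$ of the $a_l$ with $l\notin S_i$ are linearly independent. Put $I_l=\{i\in I:\tau_i=l\}$, and suppose that
\begin{equation}\label{eq:rado}
\dim\sum_{i'\in J}U_{i'}\ge\dim U_i+|J|-1\qquad\text{whenever }i\in J\subset I_l .
\end{equation}
Then, for almost every table, some chain catches all rows of $I$.
\end{lemma}

\begin{proof}
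Let $h=1+\max_Ik_i<p$. Given $w_1,\dots,w_h\in\R^p$ and numbers $\xi_{il}$ ($i\in I$, $l\in S_i$), consider the following equations for $g_i\in U_i$:
\begin{gather}
w_l\cdot g_i=\xi_{il}\quad(l\in S_i\setminus\{\tau_i\}),\qquad w_l\cdot g_i=1\quad(r<l\le k_i+1),\label{eq:first}\\
w_{\tau_i}\cdot g_i=\xi_{i\tau_i}.\label{eq:last}
\end{gather}
System (\ref{eq:first}) has $k_i-r+|S_i|=\dim U_i\geq 1$ equations. Let $\xi'$ collect the $\xi_{il}$ with $l\neq\tau_i$. We call $(w,\xi')$ \emph{regular} if three conditions hold: (\ref{eq:first}) is nonsingular for every $i\in I$; its solutions $g_i$, $i\in I_l$, are linearly independent for every $l$; and $a_1,\dots,a_r,w_{r+1},\dots,w_h$ are linearly independent.

\emph{Step 1: the regular points form a nonempty Zariski open set.} The third condition holds generically. It therefore suffices to fix $l$ and find one point at which the first two hold for the rows of $I_l$.

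By the theorem of \citet{rado}, finitely many subspaces have linearly independent representatives if, for each $m$, every $m$ of them span at least $m$ dimensions. By (\ref{eq:rado}) this applies in $\R^p/U_i$ to the images of the $U_{i'}$, $i'\in I_l\setminus\{i\}$. So for a generic choice of nonzero $g_{i'}\in U_{i'}$, $i'\in I_l$, and for every $i\in I_l$, the $g_{i'}$ with $i'\ne i$ are independent modulo $U_i$. In particular all the $g_{i'}$ are independent.

Let $\mathcal W=\{w:\ w\cdot g_{i'}=1\text{ for all }i'\in I_l\}$. Every linear form on $U_i$ that equals $1$ at $g_i$ is the restriction of an element of $\mathcal W$, and these forms span the dual of $U_i$. Take $w_1,\dots,w_h$ generic in $\mathcal W$ and all entries of $\xi'$ equal to $1$. Then (\ref{eq:first}) is nonsingular, with solution $g_i$, for every $i\in I_l$.

\emph{Step 2: for almost every $\xi$, some $w$ with $(w,\xi')$ regular also solves (\ref{eq:last}).} For $i\in I_l$, the solution $g_i$ of (\ref{eq:first}) is a rational function of $\xi'$, $w_1,\dots,w_{l-1}$ and $w_{r+1},\dots,w_h$. Choose $|I_l|$ columns on which the minor of $(g_i)_{i\in I_l}$ is not identically zero. Replace these coordinates of $w_l$ by the numbers $w_l\cdot g_i$, $i\in I_l$, and keep all other variables. This change of variables is affine and generically invertible in the replaced coordinates, so it has a real rational inverse.

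Performing it for $l=r,r-1,\dots,1$ in turn gives a birational map over $\R$. The image of the regular set therefore contains a nonempty Zariski open set. The new variables include $\xi'$ and the left sides of (\ref{eq:last}), which proves the claim.

\emph{Step 3: perturbation.} Fill the missing cells of $x_i$ with zeros, and set $\xi_{il}=-a_l\cdot x_i$. The $a_l$ with $l\in S_i$ are independent and supported on $O_i$, so this linear map from tables to $\xi$ is onto. Hence Step 2 applies for almost every table. Keep $w_{r+1},\dots,w_h$ fixed, and consider the system
\begin{equation}\label{eq:perturbed}
(a_l+tw_l)\cdot(g_i+tx_i)=0\quad(l\le r),\qquad w_l\cdot(g_i+tx_i)=1\quad(r<l\le k_i+1)
\end{equation}
in the unknowns $w_1,\dots,w_r$ and $g_i\in\R^{M_i}$, $i\in I$. For $l\in S_i$ we have $a_l\cdot g_i=0$ identically, and we divide that equation by $t$. At $t=0$ the resulting polynomial system says that $g_i\in U_i$ and that (\ref{eq:first}) and (\ref{eq:last}) hold. So Step 2 provides a solution at $t=0$.

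Order the system as follows. For $l=1,\dots,r$, first take each $g_i$, $i\in I_l$, with its $k_i$ equations other than (\ref{eq:last}). Then take $w_l$, with the equations (\ref{eq:last}) for $i\in I_l$. At $t=0$ the derivative is block triangular in this order, and by regularity its diagonal blocks are onto. The implicit function theorem gives a nearby real solution of (\ref{eq:perturbed}) for small $t\ne0$.

Put $y_l=a_l+tw_l$ for $l\le r$ and $y_l=w_l$ for $l>r$. For small $t$ these vectors are independent. Consider the equations $y_l\cdot z=0$ ($l\le r$) and $y_l\cdot z=1/t$ ($l>r$), and let $L_{p-m}$ be the solution set of the first $m$ of them. These subspaces extend to a chain. By (\ref{eq:perturbed}), the completion $x_i+g_i/t$ lies in $L_{p-k_i-1}=L_{p_i-1}$.
\end{proof}

We now choose the $a_l$. Fix $0<\delta<\frac14\liminf q$ and let $r=\lfloor(1-\delta)k\rfloor$. Start from $\sigma_r=1$. For $l=r,\dots,1$, let $m_l$ be the integer for which $\pi_l=q^{m_l}$ satisfies
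\[
q/k\le\sigma_l\pi_l<1/k,
\]
and put $\sigma_{l-1}=\sigma_l(1-\pi_l)$. Each step lowers $\sigma$ by less than $1/k$, so $\sigma_l\ge\delta$. It follows that $q/k\le\pi_l\le1/(\delta k)$ and $c\log k\le\eps m_l\le C\log k$.

Let $A_l$ be the set obtained from $m_l$ independent uniform draws from the columns. Let $a_l$ have independent standard normal entries on $A_l$ and zeros elsewhere. These choices are independent of each other and of the pattern. Almost surely, $S_i=\{l:A_l\cap M_i=\emptyset\}$, and the rank of every submatrix of $(a_{lj})$ is the size of a maximum matching in its support.

Put $\zeta=(\log k)^{-1/3}$. We call row $i$ \emph{good} if $|k_i-k|\le\zeta k$ and
\begin{itemize}
\item[(G1)] the restrictions to $M_i$ of the $a_l$ with $l\notin S_i$ are linearly independent;
\item[(G2)] every union of at least $\zeta k$ of the sets $A_l$ meets every subset of $M_i$ with at least $\zeta k$ elements.
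\end{itemize}
Let $n'=\min(n,\lfloor kp\rfloor)$ and $H=\lfloor(q-3\delta)p\rfloor$.

\begin{lemma}\label{lem:loads}
W.h.p.\ the $a_l$ are linearly independent, and there is a set $I$ of good rows with $S_i\ne\emptyset$ such that $|I_l|\le H$ for all $l$ and $|I|\ge(1-2\delta)(q-3\delta)n'$.
\end{lemma}

\begin{proof}
Condition on a pattern satisfying (\ref{eq:regular}). We first show that each row is good with probability $1-o(1)$. Condition (G2) fails with probability at most
\[
2^{r+k_i}(1-\zeta\eps)^{\zeta k\min_l m_l}\le\exp(3k-c\zeta^2k\log k)\to0 .
\]
Suppose that (G2) holds and (G1) fails. By Hall's theorem there is a minimal set $T$ of indices outside $S_i$ for which $Q=M_i\cap\bigcup_TA_l$ has fewer elements than $T$. Put $j=|T|\ge2$. By minimality $|Q|=j-1$, and each column of $Q$ lies in at least two of these sets. Also $j<\zeta k$ by (G2), because $|M_i\setminus Q|\ge k_i-r\ge\zeta k$.

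There are at most $(Ck/j)^{2j-1}$ pairs $(T,Q)$. For a given pair, all draws for $T$ avoid $M_i\setminus Q$ with probability at most $k^{-3j/4}$, since $|M_i\setminus Q|\sim k$. Conditionally on this, at least $2j-2$ of the draws fall in $Q$ with probability at most
\[
\binom{j\max_lm_l}{2j-2}\left(\frac j{p_i}\right)^{2j-2}\le\left(\frac{Cj\log k}k\right)^{2j-2}.
\]
The total probability is at most $\sum_{j\ge2}k(C\log k)^{2j}k^{-3j/4}\to0$. Hence only $o_P(n')$ of the first $n'$ rows are not good.

By (\ref{eq:regular}) and $m_l\le C\eps^{-1}\log p$, uniformly in $l$ and $i\neq i'$,
\[
P(l\in S_i)\sim\pi_l,\qquad P(l\in S_i\cap S_{i'})\sim\pi_l^2 .
\]
So w.h.p.\ rows $1$ and $2$ are good and $S_1\cap S_2=\emptyset$. By (G1), a linear relation among the $a_l$ can involve only indices in $S_1\cap S_2$. Thus the $a_l$ are independent.

The sets $A_l$ are independent, $\sum_l\pi_l\le1/\delta$, and $\sigma_l=\prod_{l'>l}(1-\pi_{l'})$. Therefore
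\[
P(\tau_i=l)\sim\sigma_l\pi_l,\qquad P(\tau_i=\tau_{i'}=l)\sim(\sigma_l\pi_l)^2 .
\]
In the same way $P(S_i=\emptyset)\sim\sigma_0$ and $P(S_i=S_{i'}=\emptyset)\sim\sigma_0^2$. Let $N_l=\#\{i\le n':\tau_i=l\}$. Its mean lies between $(q-o(1))n'/k$ and $(1+o(1))n'/k$, and its variance is at most $EN_l+o((EN_l)^2)$.

If $n'/k\ge\sqrt p$, then $\sum_lE|N_l-EN_l|=o(n')$. Otherwise $\sum_lE(N_l-H)^+\le\sum_lEN_l^2/H=o(n')$, while $\sum_lN_l=\#\{i\le n':S_i\neq\emptyset\}$ is within $o_P(n')$ of its mean by Chebyshev's inequality. In both cases, since $n'/k\le p$,
\[
\sum_l\min(N_l,H)\ge r\min(qn'/k,H)-o_P(n')\ge(1-\delta)(q-3\delta)n'-o_P(n').
\]
Discard the rows that are not good, and keep at most $H$ rows for each $l$.
\end{proof}

\begin{lemma}\label{lem:expansion}
W.h.p., for every set $J$ of good rows and every $i\in J$,
\[
\dim\sum_{i'\in J}U_{i'}\ge\min\{\dim U_i+|J|-1,\ p-r-\delta p\}.
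\]
\end{lemma}

\begin{proof}
Condition on the $a_l$. By (P3), choose $\beta\le1$ such that at most $\delta p/4$ columns have $\eps_j<\beta\eps$. Put $\alpha=\beta\delta^2/256$ and $t_0=\lceil2p/(\alpha k)\rceil$. Fix distinct rows $i_0,\dots,i_t$ with $t\le t_0$, reveal their patterns in turn, and let $V_m=U_{i_0}+\dots+U_{i_m}$. Call step $m\geq1$ \emph{poor} if rows $i_0,\dots,i_m$ are good, $\dim V_{m-1}<p-r-\delta p$, and $\dim V_m<\dim V_{m-1}+\alpha k$. We claim that, given the earlier rows, step $m$ is poor with probability at most $2e^{-\alpha k}$.

We may assume that the earlier rows are good and that $W=V_{m-1}^\perp$ has dimension greater than $r+\delta p$. Note that $W$ contains every $a_l$. Write $M=M_{i_m}$, and let $\operatorname{rk}(Q)$ be the dimension of the restriction of $W$ to a set $Q$ of columns. The space $V_{m-1}\cap U_{i_m}=V_{m-1}\cap\R^M$ has dimension $|M|-\operatorname{rk}(M)$, and $\dim U_{i_m}\ge|M|-r$. Hence
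\begin{equation}\label{eq:increment}
\dim V_m-\dim V_{m-1}\ge\operatorname{rk}(M)-r .
\end{equation}

Given the earlier rows, the columns enter $M$ independently. Column $j$ does so with probability at least $\eps_j-e_j/n$, where $e_j$ counts the earlier rows in which it is missing. Here $\sum_je_j\le2kt_0=O(p)$, while $n\eps\to\infty$. So all but $\delta p/2$ columns have probability at least $\beta\eps/2$. We call these columns active.

Split $M$ into $M'$ and $M''$ by placing each element in $M''$ independently with probability $\delta/4$. By Chernoff's bound, the probability that the row is good and $|M''|>\delta k/2$ is at most $e^{-\alpha k}$. If the row is good and $|M''|\le\delta k/2$, then $|M'|\ge r$. In that case (G2) and K\"onig's theorem show that the $a_l$ have rank at least $r-\zeta k$ on $M'$, so $\operatorname{rk}(M')\ge r-\zeta k$.

Now condition also on $M'$. If $\operatorname{rk}(M')\ge r+\delta p/4$, the step is not poor, by (\ref{eq:increment}). Otherwise there are at least $3\delta p/4$ columns whose coordinate forms on $W$ are independent modulo those of $M'$, and at least $\delta p/4$ of them are active. These fall in $M''$ independently, each with probability at least $\beta\delta\eps/8$, and each one that does raises the rank by one. Their expected number is at least $8\alpha k$, so $\operatorname{rk}(M)\ge\operatorname{rk}(M')+4\alpha k$ except with probability $e^{-\alpha k}$. Since $\zeta\to0$, the claim follows from (\ref{eq:increment}).

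The probability that some sequence with $1\le t\le t_0$ has at least $t/2$ poor steps is therefore at most
\[
\sum_{t\ge1}n^{t+1}2^t(2e^{-\alpha k})^{t/2}\to0 .
\]
Outside this event, every sequence of good rows with $t\le t_0$ satisfies $\dim V_t\ge p-r-\delta p$ or $\dim V_t\ge\dim U_{i_0}+\alpha kt/2\ge\dim U_{i_0}+t$. For $t=t_0$ the first alternative always holds, because $\alpha kt_0/2\ge p$. This also covers larger sets $J$.
\end{proof}

To finish, take the set $I$ of Lemma \ref{lem:loads}. A good row has $k_i\geq r$, and $|S_i|<\zeta k$ by (G2), so $\dim U_i\le2\delta p$. For $i\in J\subset I_l$ it follows that
\[
\dim U_i+|J|-1\le(q-\delta)p\le p-r-\delta p,
\]
and Lemma \ref{lem:expansion} gives (\ref{eq:rado}). By Lemmas \ref{lem:algebra} and \ref{lem:chain}(i), $I$ is exactly fitted for almost every table. So w.h.p.\ the pattern is such that $K\ge(1-2\delta)(q-3\delta)n'$ for almost every table. Since $\delta$ is arbitrarily small, the theorem follows. \qed

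\subsection{Proof of Theorem \ref{thm:threshold}}

There are finitely many patterns, so a table with a density almost surely avoids the null sets of Theorem \ref{thm:fit} for all patterns at once. Dependence between the values and the pattern is therefore harmless.

(a) The set $I$ constructed above can be chosen so that $|I|/n$ exceeds any fixed number below $\liminf\min\{q,(1-b)n_0/n\}$. This limit is greater than $1-b$. So w.h.p.\ $I$ carries more than the fraction $1-b$ of the weight in (\ref{eq:scale}). Along the sequence of Lemma \ref{lem:chain}(i), every fixed $s>0$ eventually satisfies the inequality in (\ref{eq:scale}). Thus $s^*=0$.

On the other hand, w.h.p.\ any two rows share an observed column, in which their values differ. For each $\theta$, at most one row then has $D_i^*(\theta)=0$, and so $s(\theta)>0$.

(b) If $s(\theta)<u$, then rows carrying at least the fraction $1-b$ of the weight have loss below one at $s=u$. They satisfy $D_i^*\le uC_\rho c_{p_i}|\Omega_{O_i}|^{1/p_i}$. If $s^*=0$, the same set of rows occurs for arbitrarily small $u$, so it is exactly fitted. This gives $K\ge(1-b-o(1))n$, which contradicts $K\le\bar K\sim(1-b)n_0$. \qed

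\subsection{Proof of Theorems \ref{thm:above} and \ref{thm:restricted}}

Assume (N), with $\mu_0=0$. Let $\lambda_{i1},\dots,\lambda_{ip_i}$ be the eigenvalues of $(\Sigma_{O_i})^{-1}\Sigma_{0,O_i}$, rescaled to have product one. Define
\[
d_i=\frac{D_i^*(\theta)}{p_i|\Sigma_{0,O_i}|^{1/p_i}},\qquad
v_i=\frac1{p_i}\sum_j\min\{(\log\lambda_{ij})^2,1\}.
\]
So $v_i$ measures the error of shape on $O_i$. We say that $\theta$ \emph{$\delta$-overfits} row $i$ if
\[
d_i\le1+v_i/80-\delta .
\]

\begin{lemma}\label{lem:overfit}
Fix $\delta\in(0,1)$ and $A>0$. W.h.p., every $\theta$ $\delta$-overfits at most $(1+\delta)\eps qp^2$ rows, and every $\theta$ with condition number at most $p^A$ $\delta$-overfits at most $Cp\log p$ rows.
\end{lemma}

\begin{proof}
Let $t_1=\lceil\sqrt p\rceil$. The probability that some $t_1$ rows have $t_1$ missing columns in common is at most $(np)^{t_1}\eps^{t_1^2}\to0$. Condition on a pattern for which this does not happen and (\ref{eq:regular}) holds.

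\emph{Step 1: a fixed $\theta$.} We can write $p_id_i=\sum_j\lambda_{ij}(Z_j+z_j)^2$, with independent standard normal $Z_j$ and constants $z_j$. Hence
\[
E\exp(-\delta p_id_i/2)\le\prod_j(1+\delta\lambda_{ij})^{-1/2}.
\]
The function $y\mapsto\log(1+\delta e^y)$ is convex, with second derivative at least $\delta/40$ on $[-1,1]$. Since $\sum_j\log\lambda_{ij}=0$, it follows that
\[
p_i^{-1}\sum_j\log(1+\delta\lambda_{ij})\ge\delta-\delta^2/2+\delta v_i/80 .
\]
By Markov's inequality, a fixed $\theta$ $\delta$-overfits row $i$ with probability at most $\exp(-p_i\delta^2/4)$, independently over the rows.

\emph{Step 2: nearly exact fits.} We show that there is a constant $B$ such that, w.h.p., for every $\theta$ at most $(1+\delta/2)\bar K$ rows satisfy
\begin{equation}\label{eq:thin}
D_i(\theta)\,\lambda_{\min}(\Sigma_{O_i})\le p^{-B}.
\end{equation}
Let $N$ be a large integer power of $p$. A \emph{slab} is the set of points at distance less than $1/(pN)$ from a hyperplane. Each row lies in a given slab with probability at most $1/N$. Choose $B$ with $4n^2p^{1-B}<(pN)^{-2}$. By Lemma \ref{lem:chain}(ii), the rows satisfying (\ref{eq:thin}) lie in the slabs around the hyperplanes $H_i$ of a single standard chain.

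Generate each row by drawing $N$ independent copies and selecting one of them at random. The relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{boucheron} states that, for a class of sets with growth function $\mathcal S$ and the empirical measure $P_N$,
\[
P\left(\sup_E\frac{P_N(E)-P(E)}{\sqrt{P_N(E)}}>u\right)\le4\,\mathcal S(2N)\,e^{-Nu^2/4}.
\]
For slabs, $\mathcal S(2N)\le(2N+1)^{2p+2}$. Taking $u=p/(2\sqrt N)$ shows that, w.h.p., no slab contains $p^2$ copies of any row. Fix copies with this property.

Let $z_0$ be the base point of $H_i$ and $Y$ the matrix of its direction vectors. The set $H_i$ is a hyperplane whose slab contains a given copy $z$ exactly when
\[
(pN)^{-2}\det(Y^tY)-\det[Y,\ z-z_0]^2>0 .
\]
The left side is a polynomial of degree at most $2p$ in the $\bar K$ parameters of the chain. By the bound of \citet{warren}, in the form given by \citet{goldberg}, $m\geq m'$ polynomials of degree at most $d$ in $m'$ real variables have at most $(8edm/m')^{m'}$ sign vectors. So the $nN$ copies produce at most $(50pnN)^{\bar K}$ sign vectors. For each of them, the probability that $h$ selected copies lie in their slabs is at most $(np^2/N)^h$. With $h=\lceil(1+\delta/2)\bar K\rceil$, the product of these two bounds tends to zero if $N$ is a large enough power of $p$.

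\emph{Step 3: the other overfitted rows.} Fix $\theta$, and let $T$ be the set of $\delta$-overfitted rows that do not satisfy (\ref{eq:thin}). Assume $T\ne\emptyset$. For $i\in T$ we have $D_i^*\le2C_0p$, and therefore
\[
|\Sigma_{O_i}|^{1/p_i}\le p^{B+2}\lambda_{\min}(\Sigma_{O_i}).
\]
Rescale $\Sigma$ so that $\min_T\lambda_{\min}(\Sigma_{O_i})=1$, with the minimum attained at $i_0$. For $i\in T$ and $Q=O_i\cap O_{i_0}$,
\[
\lambda_{\min}(\Sigma_{O_i})^{|Q|}\le|\Sigma_Q|\le|\Sigma_{O_{i_0}}|\le p^{(B+2)p}.
\]
The middle inequality holds because $\Sigma_{O_{i_0}}\succeq\mathrm{Id}$. Since $|Q|\ge cp$, we obtain $|\Sigma_{O_i}|^{1/p_i}\le p^C$ for all $i\in T$.

Let $V=\bigcup_TO_i$. By our choice of pattern, $V$ is covered by at most $2t_1$ of these sets. Fischer's determinant inequality now gives
\begin{equation}\label{eq:logdet}
\log|\mathrm{Id}+\Sigma_V|\le\Lambda:=Cp^{3/2}\log p .
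\end{equation}
W.h.p.\ all $|x_{ij}|\le p$. For $i\in T$ and $j\in O_i$ we have $(x_{ij}-\mu_j)^2\le D_i\Sigma_{jj}\le2C_0pe^\Lambda$, so $|\mu_j|\le e^\Lambda$ on $V$.

Write $\Sigma_V=GG^t$, where the columns of $G$ are the unit eigenvectors multiplied by the square roots of the eigenvalues. By (\ref{eq:logdet}), the entries of column $j$ are bounded by $e^{h_j}$, for integers $h_j\ge0$ with $\sum_jh_j\le\Lambda+p$. Round the entries of $G$ and $\mu_V$ toward zero to multiples of $p^{-B'}$, obtaining $\tilde G$ and $\tilde\mu$. The triple $(V,\tilde\mu,\tilde G)$ belongs to a nonrandom list of at most $\exp(Cp\Lambda)$ elements.

For $i\in T$ and $y\in\R^{O_i}$ we have $\|G^ty\|\ge\|y\|$. Hence $(\tilde G\tilde G^t)_{O_i}$ lies between $(1\pm p^{1-B'})^2\Sigma_{O_i}$. Recall also that $|\Sigma_{O_i}|^{1/p_i}\le p^C$. For a large constant $B'$, the rounding therefore changes $d_i$ and $v_i$ by $o(1)$, uniformly. So $(\tilde\mu,\tilde G\tilde G^t)$ $(\delta/2)$-overfits every row of $T$. By Step 1, the probability that some element of the list $(\delta/2)$-overfits $h$ rows is at most $\exp(Cp\Lambda)(ne^{-cp})^h$. This tends to zero when $h$ is a large multiple of $\Lambda$. Thus w.h.p.\ $|T|\le C\Lambda=o(p^2)$ for every $\theta$. With Step 2, this proves the first assertion.

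If the condition number is at most $p^A$, rescale so that $\lambda_{\min}(\Sigma)=1$, and let $T$ be the set of all $\delta$-overfitted rows. Then $|\Sigma_{O_i}|^{1/p_i}\le p^A$, and (\ref{eq:logdet}) holds with $\Lambda=Cp\log p$. The same rounding gives $|T|\le C\Lambda$.
\end{proof}

For a symmetric matrix $\Delta$ of order at most $p$, let $\langle\Delta\rangle$ be the least $u\geq0$ such that at most $up$ eigenvalues of $\Delta$ exceed $u$ in modulus. By Weyl's inequalities and interlacing, this quantity is subadditive and does not increase on passing to a principal submatrix. It is at most $\operatorname{rank}(\Delta)/p$. With the operator and Frobenius norms,
\begin{equation}\label{eq:kyfan}
\langle\Delta\rangle^3\le\|\Delta\|_F^2/p\le\langle\Delta\rangle^2+\|\Delta\|^2\langle\Delta\rangle .
\end{equation}
Since $\Sigma_0$ is well conditioned, consistency in the bulk means that $\inf_{\kappa>0}\langle\kappa\hat\Sigma-\Sigma_0\rangle\to0$ in probability.

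\begin{lemma}\label{lem:global}
For every $\delta>0$ there are $\delta_1>0$ and $C_1$ such that, w.h.p., every $\Sigma$ with $v_i\le\delta_1$ for more than $C_1p\log p$ rows satisfies $\inf_{\kappa>0}\langle\kappa\Sigma-\Sigma_0\rangle\le\delta$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $C_0$ and $\eps$. Let $T$ be the set of rows with $v_i\le\delta_1$. By Markov's inequality, each $i\in T$ has a scalar $\kappa_i>0$ with $\langle(\kappa_i\Sigma-\Sigma_0)_{O_i}\rangle\le C\delta_1^{1/3}$. Rescale $\Sigma$ so that the smallest of these is $\kappa_{i_0}=1$. Restrict the identity
\[
(1-1/\kappa_i)\Sigma_0=\kappa_i^{-1}(\kappa_i\Sigma-\Sigma_0)-(\Sigma-\Sigma_0)
\]
to $O_i\cap O_{i_0}$, which has about $q^2p$ elements. For small $\delta_1$ this gives $1-1/\kappa_i\le C\delta_1^{1/3}$. Restricting the identity to $O_i$ then gives
\[
\langle(\Sigma-\Sigma_0)_{O_i}\rangle\le u:=C\delta_1^{1/3}\qquad(i\in T).
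\]

Fix an integer $t$, put $u'=4\eps^t+tu$, and assume $u'\le1$. W.h.p.\ any $t$ rows have at most $2\eps^tp$ missing columns in common. Take $t$ rows of $T$, and set to zero the rows and columns of $\Sigma$ that none of them observes. Partition the other columns into $t$ blocks, each contained in one of the $t$ sets $O_i$. A positive semidefinite matrix with $t$ blocks is at most $t$ times its block diagonal part. So at most $tup$ eigenvalues of the resulting matrix exceed $t(C_0+1)$. Setting them to zero gives a matrix $\Sigma'$ with $\operatorname{rank}(\Sigma-\Sigma')\le u'p$. The matrix $\Delta=\Sigma'-\Sigma_0$ has $\|\Delta\|\le Ct$ and $\langle\Delta_{O_i}\rangle\le2u'$ for $i\in T$. By (\ref{eq:kyfan}),
\[
\|\Delta_{O_i}\|_F^2\le Ct^2u'p\qquad(i\in T).
\]

For a fixed $\Delta$ with $\|\Delta\|\le Ct$, the variable $\|\Delta_{O_i}\|_F^2$ has mean at least $q^2\|\Delta\|_F^2$. It changes by at most $Ct^2$ when one column enters or leaves $O_i$. By the bounded differences inequality, it falls $\eps^tp$ below its mean with probability at most $e^{-c(t)p}$, for some $c(t)>0$ and independently over the rows. Rounding entries to multiples of $p^{-2}$ gives a net of $\exp(Cp^2\log p)$ such matrices. So there is $C_1=C_1(t)$ such that, w.h.p.\ and for all such $\Delta$, at most $C_1p\log p$ rows have
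\[
\|\Delta_{O_i}\|_F^2<q^2\|\Delta\|_F^2-2\eps^tp .
\]
Some row of $T$ is not among them, and hence $\|\Delta\|_F^2\le Ct^2u'p$. Therefore $\langle\Sigma-\Sigma_0\rangle\le u'+(Ct^2u')^{1/3}$. Choose $t$ large, and then $\delta_1$ small.
\end{proof}

We can now prove both theorems. The argument of $\rho$ in (\ref{eq:scale}) is $(1+o_P(1))d_i/s$, uniformly in $i$ and $\theta$. At the true parameter, $\max_i|d_i-1|\to0$ in probability, so by (R) the scale there tends to one. The true parameter also satisfies the restriction in Theorem \ref{thm:restricted}.

Fix $u>0$ and $\gamma\in(0,1/2)$, and suppose that $s(\theta)<u$. Then at least $(1-b-o(1))n$ rows have $d_i\le uC_\rho(1+\gamma)$. If $\liminf n/n_0>1$ and $\delta$ is small, Lemma \ref{lem:overfit} shows that one of them is not $\delta$-overfitted. So $uC_\rho(1+\gamma)\ge1-\delta$, which proves $s^*\ge1/C_\rho-o_P(1)$.

Similarly, a row with $d_i>u(1+2\gamma)$ has loss at least $\rho(1+\gamma)$ at $s=u$. So the number of rows with $d_i\le u(1+2\gamma)$ is at least
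\[
\{1-b/\rho(1+\gamma)-o(1)\}\,n .
\]
By (R) this is at least a positive multiple of $n$, and it is $(1-b-o(1))n$ if $\rho$ is step-like. If $n/p^2\to\infty$, or in the setting of Theorem \ref{thm:restricted}, Lemma \ref{lem:overfit} shows that only $o(n)$ rows are $\delta$-overfitted. If $\liminf n/n_0>1$ and $\delta$ is small, the overfitted fraction stays below $1-b$ by a fixed margin. In each case covered by the two theorems, a positive fraction of the rows therefore satisfies
\[
1+v_i/80-\delta<d_i\le u(1+2\gamma).
\]
This gives $u\ge(1-\delta)/(1+2\gamma)$, so the infimum tends to one. For a near-minimizer we may take $u=1+\gamma$. Then $v_i\le80(\delta+4\gamma)$ for a positive fraction of the rows. Since $n/(p\log p)\to\infty$, and $\delta$ and $\gamma$ are arbitrarily small, Lemma \ref{lem:global} gives consistency in the bulk. \qed

\subsection{Proof of Theorem \ref{thm:filter}}

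The filter treats the columns separately and the rows symmetrically. So the deleted fractions $\eps_j$ are independent copies of $\lfloor n\hat\eps\rfloor/n$, and given these fractions the deleted sets are independent and uniform. By Theorem \ref{thm:threshold} and Remark \ref{rem:random}, it remains to check (P1)--(P3) and to evaluate $n_0$.

Let $\Delta_n$ be the Kolmogorov distance between $F_0$ and the empirical distribution of a column. The density $f_0$ is positive and continuous, so for small $\Delta_n$ the median and MAD are within $C\Delta_n$ of their population values. Since $(1+|x|)f_0(x)$ is bounded, it follows that $|\hat\eps-\eps_0|\le C\Delta_n$. After enlarging $C$, this holds for all values of $\Delta_n$. The Dvoretzky--Kiefer--Wolfowitz inequality gives
\begin{equation}\label{eq:dkw}
E(\eps_j-\eps_0)^2\le C/n .
\end{equation}
In case (a), this yields $\eps\to\eps_0$ and (P1)--(P3) in probability, as required.

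In case (b), take $F_0$ standard normal, with density $\varphi$. By Donsker's theorem and the asymptotic linearity of the median and MAD, $\sqrt n(F^+-F_n^+)$ converges weakly, in the supremum norm on $[\eta,\infty)$, to
\[
\mathbb G(t)=\mathbb B(F^+(t))-2t\varphi(t)Z .
\]
Here $\mathbb B$ is a Brownian bridge, and $Z$ is the jointly normal limit of $\sqrt n(\mathrm{MAD}-1)$. The first-order effect of the median cancels by symmetry. Hence $\sqrt n\eps_j$ converges in distribution to $W=\sup_{t\ge\eta}\mathbb G(t)^+$. We define
\begin{equation}\label{eq:omega}
\omega=EW .
\end{equation}
By the law of the iterated logarithm, $\limsup_{u\uparrow1}\mathbb B(u)/\sqrt{1-u}=\infty$. Also $t\varphi(t)=o\big(\sqrt{1-F^+(t)}\big)$ as $t\to\infty$. So $W>0$ almost surely.

By (\ref{eq:dkw}), the variables $\sqrt n\eps_j$ are bounded in $L^2$. Thus $0<\omega<\infty$ and $\sqrt n\eps\to\omega$ in probability. Now (P1) holds because $k\sim\omega p/\sqrt n\ge cp^{1/3}$. Condition (P2) follows from (\ref{eq:dkw}), and (P3) follows from $P(W>0)=1$. Finally, $n/n_0=(1+o_P(1))(n/n_1)^{3/2}$. \qed

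\end{document}
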